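\documentclass[11pt,fleqn,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nind}{\mathrel{\not\!\perp\!\!\!\perp}}

\begin{document}

\begin{center}
{\Large A short proof that the identification of causal effects is testable}\medskip

{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent This study gives a short proof of the main theorem of \citet{HK}. Under causal faithfulness, the theorem says that a relevant pre-treatment instrument is independent of the outcome, given the treatment and pre-treatment covariates, exactly when the instrument is valid and the treatment is unconfounded. We express d-separation through walks rather than paths and work in the graph from which the arrows leaving the treatment have been removed. Each implication then takes one operation: a walk is cut at the treatment, or two walks are joined there. The proof covers discrete and continuous variables, several instruments, mediators, and arbitrary unobserved variables. It uses one elementary fact about graphs, which we also prove.
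\end{abstract}

\section{Introduction}

Evaluations of the effect of a treatment $D$ on an outcome $Y$ often assume that $D$ is as good as random given covariates $X$. By itself, this selection-on-observables assumption cannot be checked in the data. \citet[Theorem 1]{HK} show that it can be checked jointly with the validity of a suspected instrument $Z$. If the causal model is faithful, reverse causality is absent, and $Z$ is associated with $D$ given $X$, then the two assumptions together are equivalent to the independence of $Y$ and $Z$ given $D$ and $X$.

In this paper, we prove that equivalence in a few lines. The original proof consists of two arguments by contradiction. Its decisive claim, that every violation of either assumption leaves $Y$ and $Z$ connected given $D$ and $X$, is stated there without a derivation. A derivation in terms of paths meets two obstacles. First, a path from $Y$ to $D$ and a path from $D$ to $Z$ may overlap, so that they must be spliced and the splice examined. Second, conditioning on $D$ can unblock paths that never visit $D$, because it opens colliders among the ancestors of $D$.

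Both obstacles disappear for walks, which may repeat vertices and whose openness is checked one visit at a time. We also read the association between $D$ and $Z$ in the graph that describes the intervention on $D$, which is possible because $X$ and $Z$ do not respond to the treatment. In that graph every arrow at $D$ points into $D$, so there are no orientations to distinguish. One cut and one join then prove the theorem.

Several strands of the literature are related. \citet{dLJ} use an instrument that is assumed valid to test unconfoundedness. \citet{EHS} show that $X$ is a valid adjustment set if $Y$ and $Z$ are dependent given $X$ but independent given $D$ and $X$. \citet{SSA} obtain an equivalence with the back-door criterion when a parent of the treatment is known and the outcome is the treatment's only child. \citet{HKL24,HKL26} carry the testing approach over to models with mediators. The latter study argues by contradiction on paths, with cases according to how a path becomes open. Our proof needs neither such cases nor restrictions on the parents of $D$ or on mediators.

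The tools that we use are known. The description of d-separation by walks is found in \citet{Shachter} and \citet{Koster}; see \citet{Zhao} for a recent account. Removing the arrows out of the treatment is the device behind the back-door criterion \citep{Pearl00} and single world intervention graphs \citep{RR}. Closest in technique is \citet{Sadeghi}, who joins two walks to prove the weak transitivity property of \citet{Pearl88}. That property concerns a single graph and requires separation both with and without conditioning on $D$, so further steps are needed to obtain the theorem from it. Our contribution is an arrangement of these tools that gives both implications directly, without weak transitivity, the back-door theorem, or a calculus of conditional independence.

Section \ref{sec:ass} sets out the assumptions and the theorem. Section \ref{sec:mean} turns to conditional means, and Section \ref{sec:con} closes the paper. The proofs are in Appendix \ref{app}.

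\section{Assumptions and Testable Equivalence}\label{sec:ass}

The causal model is represented by a finite directed acyclic graph $G$. Its vertices are $D$, $Y$, the components of the vectors $X$ and $Z$, and any number of other variables, observed or not. Confounding is represented by common causes among these vertices. The variables may be discrete or continuous, and $\mathcal D$ and $\mathcal Y$ are the supports of $D$ and $Y$. For a vertex $V\neq D$, we write $V(d)$ for its potential value when the treatment is set to $d$.

Let $H$ be the graph $G$ with all arrows out of $D$ removed. For a given $d$, each vertex $V\ne D$ of $H$ stands for $V(d)$, while $D$ still stands for the factual treatment. This is the single world intervention graph of \citet{RR} without its constant vertex $d$, which blocks every path through it.

A \emph{collider} is an inner vertex of a path at which two arrowheads meet, as in $\rightarrow V\leftarrow$. A path is \emph{unblocked} given a set $C$ if none of its non-colliders is in $C$ and each of its colliders is in $C$ or has a descendant in $C$. For disjoint sets $A$, $B$, $C$, we say that $C$ \emph{d-separates} $A$ and $B$ if no path between them is unblocked given $C$ \citep{Pearl88}. As in \citet{HK}, the causal model has the Markov property: d-separation in $G$ implies the corresponding conditional independence of the factual variables, and d-separation in $H$ implies that of the potential variables. No independence across different values of $d$ is required.

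The four assumptions below are Assumptions 1, 3, 4, and 5 of \citet{HK}. The first excludes reverse causality and adds the converse of the Markov property.

\begin{assumption}[Causal structure and faithfulness]\label{a1}
For all $d\in\mathcal D$ and $y\in\mathcal Y$,
\[
D(y)=D,\qquad X(d,y)=X,\qquad Z(d,y)=Z.
\]
Conditional independence implies d-separation, in $G$ for factual variables and in $H$ for potential variables.
\end{assumption}

\noindent From the first part we need only its consequences $X(d)=X(d,Y(d))=X$ and, likewise, $Z(d)=Z$. We need faithfulness only for the three independence statements in Theorem \ref{t1}. \citet{HK} also apply it to potential outcomes, and it cannot be confined to the observed variables.\footnote{Let $Z,U\in\{-1,1\}$ and $\varepsilon\sim N(0,1)$ be independent, with $\Pr(Z=1)=1/2$ and $\Pr(U=1)=3/4$. Put $D=ZU$ and $Y(d)=d+U+\varepsilon$, without covariates. Then $Y(d)\ind D$ and $Y(d)\ind Z$. But $Y=D(1+Z)+\varepsilon$, and no two of $Z,D,Y$ are independent, either marginally or given the third. The observed distribution is therefore faithful, while the equivalence fails.}

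The second assumption makes the suspected instrument relevant.

\begin{assumption}[Relevance]\label{a2}
$D\nind Z\mid X$.
\end{assumption}

\noindent The dependence need not come from an effect of $Z$ on $D$. It may be due to a common cause, or be created by conditioning on $X$. The remaining two assumptions are the ones to be tested.

\begin{assumption}[Selection on observables]\label{a3}
$Y(d)\ind D\mid X$ for all $d\in\mathcal D$.
\end{assumption}

\begin{assumption}[Instrument validity]\label{a4}
$Y(d)\ind Z\mid X$ for all $d\in\mathcal D$.
\end{assumption}

To work with these conditions, we replace paths by walks. A \emph{walk} moves along edges in either direction and may repeat vertices and edges. The same vertex can thus be a collider on one visit and a non-collider on another. A walk with ends outside $C$ is \emph{open given $C$} if, at every inner visit,
\begin{equation}\label{rule}
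\text{the visit is a collider}\iff\text{the vertex visited is in }C.
\end{equation}
This rule does not mention descendants, but it defines the same notion of separation. We prove this standard fact in Appendix \ref{app:lemma}.

\begin{lemma}\label{l1}
For disjoint vertex sets $A$, $B$, $C$, the set $C$ d-separates $A$ and $B$ if and only if no walk from $A$ to $B$ is open given $C$.
\end{lemma}

For an illustration, take the graph with arrows $Z\to M\to D\to Y$ and $M\leftarrow U\to Y$. Conditioning on $D$ unblocks the path $Y\leftarrow U\to M\leftarrow Z$, although $D$ is not on it. The corresponding open walk is
\[
Y\leftarrow U\to M\to D\leftarrow M\leftarrow Z,
\]
which is simply the confounding path followed by the first stage.

We can now state the main result, which is proved in Appendix \ref{app:t1}. As usual, the condition that $Y\ind Z\mid D=d,X$ for all $d$ means $Y\ind Z\mid D,X$, conditional distributions being determined only up to null sets.

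\begin{theorem}[\citealp{HK}]\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Assumptions \ref{a3} and \ref{a4} are jointly testable:
\begin{equation}\label{main}
\bigl[\,Y(d)\ind D\mid X,\ \ Y(d)\ind Z\mid X\ \ \forall d\in\mathcal D\,\bigr]
\iff
\bigl[\,Y\ind Z\mid D=d,X\ \ \forall d\in\mathcal D\,\bigr].
\end{equation}
\end{theorem}

The proof shows slightly more: the two conditions on the left, taken at any one value $d$, are already equivalent to the whole right-hand side. It also covers the reading of \eqref{main} as a separate equivalence for each $d$. For that reading, faithfulness is understood within the stratum $D=d$, as in the original proof, so that $Y\ind Z\mid D=d,X$ holds exactly when $(D,X)$ d-separates $Y$ and $Z$ in $G$. The proof then applies word for word.\footnote{This reading does require faithfulness within strata. Let $Z,U\in\{0,1\}$ be independent fair coins, $\Pr(D=1\mid Z,U)=(1+Z)(1+U)/5$, and $Y(d)=d+U+\varepsilon$ with independent normal noise. Then $Y(1)\nind D$, and yet $Y\ind Z\mid D=1$. The dependence of $Y$ and $Z$ given $D$ appears only at $D=0$.}

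\section{The case of conditional means}\label{sec:mean}

For average effects, \citet[Theorem 2]{HK} give a version of the equivalence in terms of means. Their proof infers mean dependence from d-connection. This is a stronger form of faithfulness than that in Assumption \ref{a1}, so we state it separately.

\begin{assumption}[Faithfulness in means]\label{a5}
The variables $D$, $Y$, and $Y(d)$ are integrable. For each $d\in\mathcal D$ and $A\in\{D,Z\}$, the equality $E[Y(d)|A,X]=E[Y(d)|X]$ implies that $X$ d-separates $Y$ and $A$ in $H$. The equality $E[Y|Z,D,X]=E[Y|D,X]$ implies that $(D,X)$ d-separates $Y$ and $Z$ in $G$.
\end{assumption}

\noindent Under this assumption no new argument is needed, see Appendix \ref{app:t2}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a5} hold, and let $E[D|Z,X]\neq E[D|X]$ with positive probability. Then
\begin{align*}
&E[Y(d)|D,X]=E[Y(d)|X]=E[Y(d)|Z,X]\quad\forall d\in\mathcal D\\
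&\qquad\iff\quad E[Y|Z,D,X]=E[Y|D,X].
\end{align*}
\end{theorem}

\section{Conclusion}\label{sec:con}

We proved the testability theorem of \citet{HK} by cutting and joining walks at the treatment. The proof also shows what each direction requires. Cutting derives the testable condition from the identifying assumptions and does not use the relevance of the instrument. Joining derives the identifying assumptions from the testable condition. It uses relevance, but needs faithfulness only for the single observable statement $Y\ind Z\mid D,X$.

\appendix
\section{Proofs of Results}\label{app}

\subsection{Proof of Lemma \ref{l1}}\label{app:lemma}

Take an unblocked path. At each collider outside $C$, insert a trip down a shortest directed path to $C$ and back. The resulting walk satisfies \eqref{rule}.

Conversely, take an open walk and delete stretches between two visits to the same vertex until a path remains. The path enters each of its inner vertices $V$ by an edge $e$ of the walk and leaves by a later edge $e'$. If $e$ or $e'$ points away from $V$, the walk visits $V$ as a non-collider, so $V\notin C$. If both point into $V$, follow the walk from $e$ until it first runs against an arrow, which happens at $e'$ at the latest. There the walk has a collider, which lies in $C$ and is $V$ or a descendant of $V$. Hence the path is unblocked. \qed

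\subsection{Proof of Theorem \ref{t1}}\label{app:t1}

Fix $d$, and call a walk in $H$ that is open given $X$ a \emph{link}. Since $X(d)=X$ and $Z(d)=Z$, the Markov property, faithfulness, and Lemma \ref{l1} translate the conditions as follows.
\begin{itemize}
\item[(a)] The left-hand side of \eqref{main} fails at $d$ if and only if there is a link from $Y$ to $D$ or to $Z$.
\item[(b)] The right-hand side fails if and only if some walk in $G$ from $Y$ to $Z$ is open given $(D,X)$.
\item[(c)] By Assumption \ref{a2}, there is a link from $D$ to $Z$.
\end{itemize}
In $H$, every arrow at $D$ points into $D$. By \eqref{rule}, a link can therefore visit $D$ only at its ends.

\medskip
\noindent\emph{Cut.} A walk as in (b) visits $D$ only as a collider, so it lies in $H$. Stop it at its first visit to $D$, if there is one. The result is a link from $Y$ to $D$ or to $Z$.

\medskip
\noindent\emph{Join.} A link from $Y$ to $Z$ avoids $D$, so it is a walk as in (b). A link from $Y$ to $D$, followed by the link in (c), visits $D$ exactly once, as a collider, so it too is a walk as in (b).

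\medskip
\noindent Thus, for every $d$, the left-hand side fails at $d$ exactly when the right-hand side fails. \qed

\subsection{Proof of Theorem \ref{t2}}\label{app:t2}

Conditional independence implies conditional mean independence. For the three statements in Theorem \ref{t2}, the converse follows from Assumption \ref{a5} and the Markov property. Each of them is therefore equivalent to its counterpart in \eqref{main}. The condition on $E[D|Z,X]$ implies Assumption \ref{a2}, so Theorem \ref{t1} applies. \qed

\end{document}
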